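\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,cite,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newenvironment{proof}{{\it Proof :~}}{\hfill$\diamondsuit$\\}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\E}{\mathbb{E}}

\title{Global stability of the antithetic integral control of positive linear systems for all coupling parameters -- the optimal gain--delay bound $\pi/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The antithetic integral controller has two parameters, a gain $k$ and a coupling parameter $\eta$. A theorem of Briat states that it locally stabilizes a stable positive linear system for all $\eta$ whenever $k$ is below the stability threshold $\bar k_\infty$ of standard integral control. We show that this statement fails in general and we give the exact local threshold. We then turn to global stability. For every stable internally positive linear system with DC-gain $g>0$ and mean delay $\tau$, we prove that the condition $gk\tau\le\pi/2$ makes the closed loop globally asymptotically stable for all coupling parameters, all set-points and all admissible constant disturbances. The constant $\pi/2$ cannot be increased, even for local stability. Global stability is also proved on the whole range $k\le\bar k_\infty$ for three classes: systems whose impulse response has a small enough coefficient of variation, cascades of at least 23 identical stages, and the two-stage gene expression model. For the other cascades, we prove only local stability on that whole range.
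\end{abstract}

\section{Introduction}

Integral action is the usual way of making an output track a constant reference in spite of constant disturbances. Inside a cell, both the process and the controller must be positive systems \cite{Farina}, since their states are concentrations. The antithetic integral controller of Briat, Gupta and Khammash \cite{BGK} meets this constraint with two species that annihilate each other, and it has been built in bacteria \cite{Aoki}. Its coupling parameter $\eta$, which sets the annihilation rate, is hard to tune. One therefore wants conditions on the gain $k$ that work for every $\eta$.

Local conditions in the strong binding regime $\eta\to\infty$ were obtained by Olsman et al.\ \cite{Olsman}. The main theorem of Briat \cite[Theorem 13]{Briat} states that this regime is the worst one: any gain below the threshold $\bar k_\infty$ of the standard integral controller would give local stability for all $\eta$. Whether stability is then global is left there as an open question. On the global side, a Poincar\'e--Bendixson property is known for cascades \cite{MWS}, and Wafi, de Oliveira and Sontag \cite{Wafi} proved that all the solutions are bounded. Jongeneel \cite{Jongeneel} recently proved global stability for first-order systems. For an integrator followed by an ON-OFF nonlinearity, global conditions follow from the Popov criterion \cite{Popov,BK}. That criterion does not apply to the antithetic controller, whose nonlinearity is dynamic.

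We first show that the local statement must be corrected. There is a two-dimensional positive system with $\bar k_\infty=\infty$ which the antithetic controller destabilizes. We give the exact local threshold for every stable positive linear system and prove that it does equal $\bar k_\infty$ for cascades.

Our main result is global. The normalized impulse response of a stable positive system with DC-gain $g>0$ is a probability density, and we call its mean $\tau$ the mean delay. We prove that
\begin{equation}\label{eq:intro}
gk\tau\le\pi/2
\end{equation}
implies global asymptotic stability for all $\eta$, whatever the order and the structure of the system, and that no larger constant has this property. The constant is a familiar one. Bernard and Crauste \cite{BC} showed that, for scalar linear equations, a pure delay is the most destabilizing distribution with a given mean; this yields $\pi/2$ for the standard linear integrator. The same constant is the global threshold in Wright's conjecture on the delayed logistic equation \cite{BJ}. Neither result is used below. Our proof writes the controller as a Li\'enard equation and uses the classical technique of multiplying it by test functions and averaging. This gives a frequency inequality of Popov's form, with a restricted multiplier, that is valid for all $\eta$.

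The same inequality reaches $\bar k_\infty$ itself when the impulse response is concentrated enough, as it is for long cascades of identical stages. A separate argument reaches $\bar k_\infty$ for two-stage cascades. The question of \cite{Briat} thus has a negative answer in general and a positive one for these classes. We do not settle it for the remaining cascades.\\

\noindent\textbf{Outline.} Section \ref{sec:pre} sets up the problem and Section \ref{sec:local} treats local stability. The global results for systems of any order are in Section \ref{sec:global}, and gene expression is considered in Section \ref{sec:gene}. Section \ref{sec:disc} discusses what remains open.

\section{The closed-loop system}\label{sec:pre}

\subsection{Linear positive systems}

We consider the single-input single-output system
\begin{equation}\label{eq:sys}
\dot x=Ax+Bu+Ed,\qquad y=Cx,
\end{equation}
with a constant disturbance $d$. The following is assumed throughout:
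\begin{assumption}\label{hyp}
The matrix $A$ is Metzler and Hurwitz stable, $B$, $C$, $E$ and $d$ are nonnegative, and $g:=-CA^{-1}B>0$.
\end{assumption}
The function $Ce^{At}B/g$ is then the density of a random variable $T\ge0$, and
\[
h(s):=C(sI-A)^{-1}B/g=\E[e^{-sT}],\qquad \tau:=\E[T]=CA^{-2}B/g.
\]
We write $h(j\omega)=R(\omega)-j\omega S(\omega)$, that is,
\[
R(\omega):=\E[\cos\omega T],\qquad S(\omega):=\E[\sin\omega T]/\omega,\qquad S(0):=\tau.
\]
Let $\bar k_\infty\in(0,\infty]$ be the largest value such that $\left[\begin{smallmatrix}A&Bk\\-C&0\end{smallmatrix}\right]$ is Hurwitz stable for all $k\in(0,\bar k_\infty)$. This is the threshold of \cite{Briat} whenever the stabilizing gains form an interval. The matrix has the eigenvalue $j\omega$ exactly when $j\omega+gkh(j\omega)=0$, so
\begin{equation}\label{eq:kbar}
g\bar k_\infty=\inf\{1/S(\omega):\ \omega>0,\ R(\omega)=0,\ S(\omega)>0\}.
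\end{equation}
We call the system a \emph{cascade} with $n$ stages when $1/h(s)=\prod_{i=1}^n(1+\tau_is)$ with all $\tau_i>0$.

\subsection{The control problem}

With the parametrization of \cite{Briat}, the controller is
\begin{equation}\label{eq:K}
\dot z_1=\mu-k\eta z_1z_2,\qquad \dot z_2=y-k\eta z_1z_2,\qquad u=kz_1,
\end{equation}
where $\mu>0$ is the set-point. The disturbance is \emph{admissible} when $\delta:=1+CA^{-1}Ed/\mu$ is positive. In that case $\delta\in(0,1]$, and the closed loop has the unique equilibrium point
\[
z_1^*=\frac{\delta\mu}{gk},\qquad z_2^*=\frac{g}{\eta\delta},\qquad x^*=-A^{-1}(Bkz_1^*+Ed).
\]
\begin{problem}\label{prob}
Find $k>0$ such that, for all $\eta,\mu>0$ and all admissible $d$, the equilibrium point of \eqref{eq:sys}-\eqref{eq:K} is locally exponentially stable and attracts every solution with a nonnegative initial condition.
\end{problem}

As in \cite{Jongeneel}, we scale the variables by their equilibrium values. With $p=z_1/z_1^*$, $q=z_2/z_2^*$ and $v=y/\mu$, the controller becomes
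\begin{equation}\label{eq:pq}
\dot p=a(1-pq),\qquad \dot q=b(v-pq),
\end{equation}
where we use the constants
\[
\alpha:=gk,\qquad a:=\alpha/\delta\ge\alpha,\qquad b:=\eta\delta\mu/g,\qquad \beta:=a/b.
\]

\section{Local stability}\label{sec:local}

This section determines the gain up to which the equilibrium point is locally stable for all $\eta$, and compares it with $\bar k_\infty$.

\subsection{The exact threshold}

The characteristic polynomial of the linearized closed loop is
\begin{equation}\label{eq:char}
\det(sI-A)\,\big[s(s+a+b)+\alpha b\,h(s)\big].
\end{equation}
It does not vanish at $0$, and it vanishes at $j\omega$, $\omega>0$, if and only if
\begin{equation}\label{eq:cross}
\alpha bR(\omega)=\omega^2\quad\text{and}\quad \alpha bS(\omega)=a+b.
\end{equation}

\begin{lemma}\label{lem:hom}
Fix $\eta,\mu$ and an admissible $d$. If \eqref{eq:cross} has no solution $\omega>0$ for any gain in $(0,k]$, then the equilibrium point is locally exponentially stable for the gain $k$.
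\end{lemma}
\begin{proof}
As the gain tends to zero, the roots of \eqref{eq:char} tend to the eigenvalues of $A$, to $-b$ and to $0$. The last one equals $-\alpha+O(\alpha^2)$. So all the roots are stable for small gains, and by hypothesis none reaches the imaginary axis afterwards.
\end{proof}

\begin{theorem}\label{th:local}
Let $d=0$ and $\mathcal W:=\{\omega>0: R(\omega)>0,\ \omega S(\omega)\ge2\sqrt{R(\omega)}\}$. Define $k^\star>0$ by
\[
\frac1{gk^\star}=\sup_{\omega\in\mathcal W}\frac{S(\omega)+\sqrt{S(\omega)^2-4R(\omega)/\omega^2}}{2},
\]
with $k^\star=\infty$ if $\mathcal W$ is empty. Then the equilibrium point is locally exponentially stable for all $k\in(0,k^\star)$ and all $\eta,\mu>0$, and $k^\star$ is the largest value with this property.
\end{theorem}
\begin{proof}
Here $a=\alpha$, and \eqref{eq:cross} says that $1/a$ and $1/b$ are the two roots of $X^2-S(\omega)X+R(\omega)/\omega^2$. Both roots are positive exactly when $\omega\in\mathcal W$. Moreover, $b$ takes all positive values as $\eta$ varies. Hence $k^\star$ is the infimum of the gains for which some $\eta$ gives an imaginary eigenvalue. It is positive because $S\le\tau$. We conclude with Lemma \ref{lem:hom}.
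\end{proof}

\subsection{Comparison with standard integral control}

The two thresholds can be very different.
\begin{example}\label{ex:counter}
Let $d=0$ and
\[
A=\begin{bmatrix}-1&0\\1&-1\end{bmatrix},\quad B=\begin{bmatrix}1\\1\end{bmatrix},\quad C=\begin{bmatrix}0&1\end{bmatrix}.
\]
The transfer function is $(s+2)/(s+1)^2$. Standard integral control gives the polynomial $s^3+2s^2+(1+k)s+2k$, which is stable for all $k>0$. Hence $\bar k_\infty=\infty$. For $k=50$ and $\eta\mu=200$ we have $a=b=100$, and \eqref{eq:char} equals
\[
s^4+202s^3+401s^2+5200s+10^4.
\]
Since $5200(202\cdot401-5200)<202^2\cdot10^4$, it has two roots in the open right half-plane. Theorem 13 of \cite{Briat} therefore does not hold as stated. Its proof controls the ends and the asymptote of a root locus, but the branches may leave the left half-plane in between.
\end{example}

The statement is nevertheless true for cascades:
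\begin{proposition}\label{prop:cascade}
For a cascade with $n\ge2$ stages, the equilibrium point is locally exponentially stable for all $k\in(0,\bar k_\infty]$, all $\eta,\mu>0$ and all admissible $d$. Moreover, $k^\star=\bar k_\infty$.
\end{proposition}
\begin{proof}
Let $D=1/h$. The modulus and the argument of $D(j\omega)$ are increasing. By \eqref{eq:kbar}, $\bar\alpha:=g\bar k_\infty=\omega_c|D(j\omega_c)|$, where $\arg D(j\omega_c)=\pi/2$. Define the polynomial $N$ by
\[
N(\omega^2)=\Re[(1-j\omega/\bar\alpha)D(j\omega)].
\]
Its degree is at most $\lfloor(n+1)/2\rfloor$. The argument of the bracket goes from $0$ to $(n-1)\pi/2$, so $N$ has at least $\lfloor(n-1)/2\rfloor$ real roots. All its roots are therefore real, and $\log N$ is concave on any interval where $N>0$. Now $N>0$ on $[0,\omega_c^2]$ and $N(0)=N(\omega_c^2)=1$. Hence $N\ge1$ on this interval.

Suppose that \eqref{eq:cross} holds with $\alpha\le\bar\alpha$. Then $D(j\omega)=\alpha b/(\omega^2-j\omega(a+b))$. This gives $\omega|D(j\omega)|<\alpha$, hence $\omega<\omega_c$. It also gives
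\[
N(\omega^2)=\frac{\alpha b+(\alpha/\bar\alpha)b(a+b)}{\omega^2+(a+b)^2}\le\frac{2ab+b^2}{(a+b)^2}<1,
\]
a contradiction. So Lemma \ref{lem:hom} applies. Finally, letting $\omega\uparrow\omega_c$ in Theorem \ref{th:local} gives $k^\star\le\bar k_\infty$.
\end{proof}

\section{Global stability for systems of any order}\label{sec:global}

Section \ref{sec:av} reduces global stability to the vanishing of one average. This is turned into a frequency condition in Section \ref{sec:freq}. The condition yields the bound $\pi/2$ in Section \ref{sec:pi}, and the threshold $\bar k_\infty$ for concentrated impulse responses in Section \ref{sec:conc}.

\subsection{Averages along the solutions}\label{sec:av}

Boundedness is due to \cite{Wafi} when $d=0$. We adapt their argument to include the disturbance.
\begin{lemma}\label{lem:bdd}
For admissible $d$, every solution with a nonnegative initial condition is bounded.
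\end{lemma}
\begin{proof}
Solutions remain nonnegative, and they exist for all times since $\dot p\le a$ and $\dot q\le bv$. If $p$ is unbounded, there are times $t\ge2$ at which $P:=p(t)=\max_{[0,t]}p$ is arbitrarily large. At such a time $\dot p(t)\ge0$, and $P-2a\le p\le P$ on $[t-2,t]$. On $[t-1,t]$ we then have $v\ge c_0(P-2a)$, where $c_0=\delta\Pr(T\le1)$ is positive because the density of $T$ is analytic. Integrating $\dot q\ge b(c_0(P-2a)-Pq)$ gives $Pq(t)\ge c_0(P-2a)(1-e^{-bP})$. For large $P$ this exceeds $1$, which contradicts $\dot p(t)\ge0$.

So $p$ and $x$ are bounded. The function $W=q/b-(1-\delta)p/a-CA^{-1}x/\mu$ satisfies $\dot W=\delta p(1-q)$, and $W-q/b$ is bounded. Thus $\dot W\le0$ whenever $W$ is large, and $q$ is bounded too.
\end{proof}

Let $\Omega$ be the $\omega$-limit set of a solution. It is compact and consists of bounded solutions defined on all of $\mathbb R$. Along them,
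\[
v=1+\delta f,\qquad\text{where}\quad f(t):=\E[p(t-T)]-1.
\]
We have $p>0$ on $\Omega$, since $p=0$ gives $\dot p>0$ and hence negative values in the past. It follows that $f>-1$ and $v>0$, and then that $q>0$ by the same argument. Set
\[
w:=\log p,\qquad r:=pq=1-\dot p/a,\qquad \zeta:=p-\beta q=p-\beta/p+\dot w/b.
\]
By \eqref{eq:pq}, $\dot\zeta=-\alpha f$. This is the Li\'enard equation
\begin{equation}\label{eq:L}
\ddot w/b+(1+\beta/p^2)\,\dot p=-\alpha f.
\end{equation}

By the Krylov--Bogolyubov theorem, $\Omega$ carries an invariant probability measure. We fix one and denote its expectation by $\av{\cdot}$. Averages are invariant under time shifts, and the time derivative of a bounded quantity has average zero. In particular $\av{f}=0$, so $\av{p}=\av{v}=1$. Define
\[
K_i:=\av{\frac{\dot p^2}{p^i}},\quad \tilde K:=\av{\frac{1+r}{2}\dot w^2},\quad V:=\av{(p-1)^2},\quad I:=\av{\frac{(p-1)^2}{p}}.
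\]
Since $r>0$ and $(p-1)^2/p=2\cosh w-2$, we have
\begin{equation}\label{eq:easy}
\tilde K\ge K_2/2,\qquad \av{w^2}\le I.
\end{equation}
Let $\Sigma$ be the spectral measure of the stationary process $p-1$. Then $V=\int d\Sigma$ and $\av{(p-1)f}=\int R\,d\Sigma$.

\begin{lemma}\label{lem:reduce}
If the equilibrium point is locally asymptotically stable and $K_1=0$, then the solution converges to it.
\end{lemma}
\begin{proof}
Along a solution in the support of the measure, $\dot p=0$. So $p$ and $q=1/p$ are constant, which forces $v=1$, $p=q=1$ and $x=x^*$. Thus $\Omega$ contains the equilibrium point, and the solution enters its basin of attraction.
\end{proof}

\begin{lemma}\label{lem:id}
The following identities hold:
\begin{align}
\alpha b\av{(p-1)f}&=K_1,\label{eq:i1}\\
\alpha b\av{w^2f}&=2\av{w\dot w^2},\label{eq:i2}\\
K_0+\beta\tilde K&=-\alpha\av{\dot pf},\label{eq:i3}\\
K_1+\beta K_3&=\alpha\langle\dot fw\rangle,\label{eq:i4}\\
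V+\beta I&=\alpha\textstyle\int S\,d\Sigma.\label{eq:i5}
\end{align}
\end{lemma}
\begin{proof}
For the first four, multiply \eqref{eq:L} by $p-1$, $w^2$, $\dot p$ and $\dot w$, respectively, and integrate by parts. Terms of the form $\av{G(p)\dot p}$ vanish. For \eqref{eq:i3} we also use $\av{\dot p\ddot w}=\av{p\dot w\ddot w}=-\frac12\av{\dot p\dot w^2}$ and $\dot p=a(1-r)$.

For the last one, let $U(t)=\int_0^\infty\Pr(T>s)(p(t-s)-1)ds$, so that $\dot U=p-1-f$. The derivative of $\alpha U-\zeta$ is $\alpha(p-1)$, and hence $\av{(p-1)(\alpha U-\zeta)}=0$. We have $\av{(p-1)U}=\int S\,d\Sigma$ because $S(\omega)=\int_0^\infty\Pr(T>s)\cos(\omega s)ds$. We have $\av{(p-1)\zeta}=V+\beta I$ because $\av{(p-1)/p}=-I$.
\end{proof}

\subsection{A frequency condition}\label{sec:freq}

The inequality below is Popov's inequality for the integral loop, with multiplier $1+cs/(gk)$. The restriction on $c$ is what makes it valid for the antithetic controller.
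\begin{theorem}\label{th:freq}
Suppose that Assumption \ref{hyp} holds and that, for some $c\in[0,3/4]$,
\begin{equation}\label{eq:F}
gk\,S(\omega)\le1+c\,R(\omega)\quad\text{for all }\omega\ge0.
\end{equation}
Then every gain in $(0,k]$ solves Problem \ref{prob}.
\end{theorem}
\begin{proof}
Condition \eqref{eq:F} is preserved when $k$ and $c$ are multiplied by the same factor in $(0,1]$, so it is enough to treat $k$ itself.\\

\noindent\textbf{Local stability.} Inserting \eqref{eq:cross} in \eqref{eq:F} gives $c\omega^2\ge a\alpha\ge\alpha^2$. But $\omega S(\omega)\le1$ and \eqref{eq:cross} give $\omega<\alpha$. These are incompatible, and the same is true for all smaller gains. So Lemma \ref{lem:hom} applies.

By Lemma \ref{lem:reduce}, it remains to derive a contradiction from $K_1>0$. Let $m:=K_0/K_1$ and $P:=\max_\Omega p$. The number $m$ is the mean of $p$ for the weight $\dot p^2/(pK_1)$, so Jensen's inequality gives
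\begin{equation}\label{eq:jensen}
K_2\ge K_1/m,\qquad K_3\ge K_1/m^2.
\end{equation}

\noindent\textbf{Step 1: quadratic estimates.} Integrating \eqref{eq:F} against $\Sigma$ and using \eqref{eq:i1} and \eqref{eq:i5} gives $\beta I\le cK_1/(\alpha b)$. Since $a\ge\alpha$,
\begin{equation}\label{eq:IK}
\alpha^2I\le cK_1.
\end{equation}
Since $\av{f^2}\le V$, the right-hand side of \eqref{eq:i3} is at most $(K_0+\alpha^2V)/2$. With \eqref{eq:easy} and $V\le PI$, we get $K_0+\beta K_2\le\alpha^2V\le cPK_1$. Hence
\begin{equation}\label{eq:mb}
m+\beta/m\le cP,\quad\text{and in particular}\quad\beta\le c^2P^2/4.
\end{equation}

\noindent\textbf{Step 2: a bound on $P$.} Take a solution in $\Omega$ along which $\zeta$ attains its maximum over $\Omega$ at time $0$. Then $f(0)=0$. Since $p\ge\zeta$ and $\dot\zeta=-\alpha f\le\alpha$,
\[
1=\E[p(-T)]\ge\E[\zeta(-T)]\ge\zeta(0)-\alpha\tau.
\]
At a point where $p=P$ we have $q=1/P$, so $P-\beta/P\le\zeta(0)\le1+\alpha\tau$. Condition \eqref{eq:F} at $\omega=0$ gives $\alpha\tau\le1+c$. With \eqref{eq:mb}, we obtain $P(1-c^2/4)\le2+c$. Thus $cP\le4c/(2-c)\le12/5$, and
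\begin{equation}\label{eq:beta}
\beta\le m(12/5-m).
\end{equation}

\noindent\textbf{Step 3: a weighted estimate.} For every $s\ge0$,
\[
2\alpha\,\dot p(t-s)\,w(t)\le\frac{\dot p(t-s)^2}{p(t-s)}+\alpha^2p(t-s)\,w(t)^2.
\]
Taking $s=T$ and averaging gives $2\alpha\langle\dot fw\rangle\le K_1+\alpha^2\av{(1+f)w^2}$. The cubic term is known from \eqref{eq:i2}. Since $(\log p)/p\le1/e$, we have $\av{w\dot w^2}\le K_1/e$, and so $\alpha^2\av{fw^2}\le2\beta K_1/e$. Also $\alpha^2\av{w^2}\le cK_1$ by \eqref{eq:easy} and \eqref{eq:IK}. Identity \eqref{eq:i4} now gives
\[
(1-c)K_1+2\beta K_3\le2\beta K_1/e.
\]
By \eqref{eq:jensen}, it follows that $1/4\le2\beta(1/e-1/m^2)$, and in particular the last factor is positive. Using \eqref{eq:beta}, then $1/m\ge1-m/4$ and $1/e+1/4<5/8$, we arrive at
\[
\frac14\le2\left(\frac{12}5-m\right)\left(\frac me-\frac1m\right)\le\frac54\left(\frac{12}5-m\right)\left(m-\frac85\right)\le\frac15.
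\]
This contradiction completes the proof.
\end{proof}

\subsection{The optimal gain--delay bound}\label{sec:pi}

One multiplier turns out to work for all positive systems at once.
\begin{lemma}\label{lem:trig}
\textnormal{(a)} The function $F_0(\omega):=1-\frac{\sin(\pi\omega/2)}{\omega}+\frac2\pi\cos\frac{\pi\omega}2$ is positive on $[0,\infty)\setminus\{1\}$, and $F_0(1)=F_0'(1)=0<F_0''(1)$.

\textnormal{(b)} If $\tau=\pi/2$, then $S(\omega)\le1+\frac2\pi R(\omega)$ for all $\omega\ge0$.
\end{lemma}
\begin{proof}
For $\omega\ge1.3$ we have $1/\omega^2+4/\pi^2<1$, and both inequalities follow from the Cauchy--Schwarz inequality.

(a) With $x=\pi\omega/2\in(0,\pi)$,
\[
\frac{dF_0}{dx}=\frac\pi2\sin x\left[\frac{1-x\cot x}{x^2}-\frac4{\pi^2}\right].
\]
The function $(1-x\cot x)/x^2=2\sum_{i\ge1}(i^2\pi^2-x^2)^{-1}$ has a positive derivative and equals $4/\pi^2$ at $x=\pi/2$. Together with $F_0(1)=0$, this proves the claim.

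(b) Let $0<\omega\le1.3$ and $\vartheta=\arctan(2\omega/\pi)$. Then
\[
\omega S(\omega)-\frac{2\omega}\pi R(\omega)=\frac{\E[\sin Y]}{\cos\vartheta},\qquad Y:=\omega T-\vartheta\ge-\vartheta.
\]
The mean $y_0=\pi\omega/2-\vartheta$ of $Y$ satisfies $y_0\ge\vartheta$, because $\vartheta\le2\omega/\pi$. It also satisfies $y_0<\pi/2$, because it increases with $\omega$ and $\vartheta>\pi/6$ at $\omega=1.3$.

The tangent to the sine at $y_0$ lies above the sine on $[0,\infty)$, by concavity on $[0,\pi]$ and because its slope is positive. It lies above at $-y_0$ since $\tan y_0\ge y_0$, and hence on $[-y_0,0]$, where the sine is convex. Therefore $\E[\sin Y]\le\sin y_0$. This means that $1-S+\frac2\pi R\ge F_0\ge0$. The case $\omega=0$ follows by continuity.
\end{proof}

We can now state the main result.
\begin{theorem}\label{th:main}
Suppose that Assumption \ref{hyp} holds. Then every gain $k>0$ with
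\[
gk\tau\le\frac\pi2,\qquad\text{that is,}\qquad k\le\frac{\pi}{2\,CA^{-2}B},
\]
solves Problem \ref{prob}. Conversely, for every $L>\pi/2$ there are a cascade, a gain with $gk\tau=L$ and a coupling parameter for which the equilibrium point is unstable.
\end{theorem}
\begin{proof}
Rescale time so that $\tau=\pi/2$, which leaves $gk\tau$ unchanged. By Lemma \ref{lem:trig}, condition \eqref{eq:F} holds with $gk=1$ and $c=2/\pi<3/4$. Theorem \ref{th:freq} gives the first statement.

For the converse, take $d=0$ and $h(s)=(1+s)^{-n}$. By \eqref{eq:kbar},
\begin{equation}\label{eq:erlang}
g\bar k_\infty\tau=\frac{n\tan(\pi/2n)}{\cos^n(\pi/2n)}\longrightarrow\frac\pi2\quad\text{as }n\to\infty.
\end{equation}
For large $n$, the gain with $gk\tau=L$ thus exceeds $\bar k_\infty$. By the Nyquist criterion, $s+\alpha h(s)$ then has a zero in the open right half-plane. The bracket in \eqref{eq:char}, divided by $b$, converges locally uniformly to this function as $b\to\infty$. So it has such a zero too when $\eta$ is large.
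\end{proof}

\subsection{Systems with a concentrated impulse response}\label{sec:conc}

For the following systems, Theorem \ref{th:freq} reaches the exact threshold.
\begin{theorem}\label{th:conc}
There is a universal constant $\varepsilon>0$ with the following property. If Assumption \ref{hyp} holds and $\operatorname{Var}(T)\le\varepsilon\tau^2$, then $k^\star=\bar k_\infty$ and every $k\in(0,\bar k_\infty]$ solves Problem \ref{prob}.
\end{theorem}
\begin{proof}
Normalize $\tau=\pi/2$. It suffices to prove the conclusion for all but finitely many terms of any sequence of systems with $\operatorname{Var}(T)\to0$. Along such a sequence, $R$ and $\omega S$ converge to $\cos(\pi\omega/2)$ and $\sin(\pi\omega/2)$ in $C^2$ on compact sets. Also $S$ converges uniformly, the error being at most $\E|T-\pi/2|$.

Hence $R$ has a first zero $\omega_c\to1$, with $R'(\omega_c)\to-\pi/2$. Set
\[
\alpha_c:=1/S(\omega_c)\to1,\qquad c:=\alpha_cS'(\omega_c)/R'(\omega_c)\to2/\pi,
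\]
and let $F:=1-\alpha_cS+cR$, so that $F(\omega_c)=F'(\omega_c)=0$. By Lemma \ref{lem:trig}(a), $F$ is eventually convex on a fixed neighborhood of $1$ and positive on the rest of $[0,4]$. For $\omega\ge4$ we eventually have $F\ge1-\alpha_c/4-c>0$. So \eqref{eq:F} holds with $gk=\alpha_c$.

Since $F\ge0$ and $F(\omega_c)=0$, formula \eqref{eq:kbar} gives $g\bar k_\infty=\alpha_c$. Theorem \ref{th:freq} now gives the stability statement and $k^\star\ge\bar k_\infty$. Letting $\omega\uparrow\omega_c$ in Theorem \ref{th:local} gives the reverse inequality.
\end{proof}

A cascade has $\operatorname{Var}(T)=\sum\tau_i^2$, so the theorem covers all cascades with $\max\tau_i\le\varepsilon\tau$. For identical stages, as in \cite{Olsman}, the required length can be made explicit.

\begin{example}\label{ex:erlang}
Let $h(s)=(1+s)^{-n}$ with $n\ge23$. We show that every $k\le\bar k_\infty$ solves Problem \ref{prob}. With $\omega=\tan\phi$,
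\[
R=\cos^n\phi\cos n\phi,\qquad S=\frac{\cos^{n+1}\phi\,\sin n\phi}{\sin\phi}=\sum_{i=1}^n\cos^i\phi\cos i\phi.
\]
On $(0,\pi/(n+1))$ we have $dR/d\phi<0$, and the ratio
\[
\frac{dS/d\phi}{dR/d\phi}=\sum_{i=1}^n\frac{i\,\sin((i+1)\phi)}{n\cos^{n-i}\phi\,\sin((n+1)\phi)}
\]
is increasing because $x\cot x$ decreases on $(0,\pi)$. Let $\phi_c=\pi/2n$ and $\bar\alpha=g\bar k_\infty$. The function $F=1-\bar\alpha S+cR$ has a double zero at $\phi_c$ for
\[
c=\frac{1+n\sin^2\phi_c}{n\sin\phi_c\,\cos^{n+1}\phi_c}\le\frac{1+\pi^2/4n}{n\sin\phi_c\,(1-(n+1)\pi^2/8n^2)}\le\frac{1.108}{1.569\cdot0.944}<\frac34.
\]
The monotonicity of the ratio then gives $F\ge0$ for $\phi\le\pi/(n+1)$. In particular $\bar\alpha n\le7/4$. For larger $\phi$ we have $\bar\alpha/\omega\le7(n+1)/(4\pi n)<0.6$, so $F\ge1-(0.6^2+0.75^2)^{1/2}>0$. Theorem \ref{th:freq} applies.
\end{example}

\section{Global stability for gene expression}\label{sec:gene}

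We now consider the main example of \cite{Briat},
\begin{equation}\label{eq:gene}
\dot x_1=-\gamma_1x_1+u,\qquad \dot x_2=k_2x_1-\gamma_2x_2,\qquad y=x_2,
\end{equation}
or any other two-stage cascade, possibly with a disturbance. Here $g\bar k_\infty=\gamma_1+\gamma_2$, so $g\bar k_\infty\tau\ge4$ and Theorem \ref{th:freq} cannot reach $\bar k_\infty$. We use one argument when $ab=k\eta\mu$ is small and another when it is large.

The function $h$ is symmetric in the two rates. We may therefore order them and rescale time so that $\gamma_1\le\gamma_2$ and $\gamma_1\gamma_2=1$. With $\sigma:=\gamma_1+\gamma_2\ge2$, we have on $\Omega$
\begin{equation}\label{eq:two}
\ddot f+\sigma\dot f+f=p-1\qquad\text{and}\qquad \dot w\le\tfrac12\sqrt{ab}.
\end{equation}
For the inequality, note that where $\dot w$ is maximal, \eqref{eq:L} gives $(p+\beta/p)\dot w=-\alpha f\le a$, while $p+\beta/p\ge2\sqrt\beta$.

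\subsection{Weak coupling}

\begin{lemma}\label{lem:weak}
If $\sqrt{ab}\le\frac54\gamma_2$, then $K_1=0$.
\end{lemma}
\begin{proof}
Let $\ell=\dot v/v$. By \eqref{eq:two}, $\ddot v+\sigma\dot v+v=1-\delta+\delta p>0$. Evaluating this at a minimum of $\dot v+\gamma_1v$ shows that $\ell\ge-\gamma_1$. Dividing it by $v$ gives
\[
\delta p/v=\dot\ell+\ell^2+\sigma\ell+1-(1-\delta)/v.
\]
Averaging, with $\av{1/v}\ge1$, gives $\delta(\av{p/v}-1)\le\av{\ell^2}$. Multiplying by $\ell$ before averaging gives $\delta\av{\dot p/v}=\av{(\sigma+\ell)\ell^2}\ge\gamma_2\av{\ell^2}$. With $\Lambda:=a/\gamma_2$ and $\av{\dot p}=0$, we conclude that
\begin{equation}\label{eq:plantV}
\av{p/v}-1\le\Lambda\av{(r-1)(1-1/v)}.
\end{equation}

On the controller side, $\dot r=aq(1-r)+bp(v-r)$. Since $\av{G(p)(r-1)}=0$, we have $\av{G(p)(r-1)/r}=-\av{G(p)(r-1)^2/r}$ for all continuous $G$. This and $\av{\dot r/r^2}=0$ give
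\[
\av{\frac{p(v-r)}{r^2}}=-\beta\av{\frac{(r-1)^2}{pr}},\qquad \av{\frac pr}=1+\av{\frac{p(r-1)^2}r}.
\]
Let $Z=v/r$ and use the identity $1/v=1/r-(v-r)/r^2+(Z-1)^2/(rZ)$. Then \eqref{eq:plantV} becomes
\begin{equation}\label{eq:V}
\av{\frac1r\left[\left(p+\frac\beta p-\Lambda\right)(r-1)^2+pZ+\frac{p_1}Z-p-p_1\right]}\le0,
\end{equation}
where $p_1:=p+\Lambda(r-1)=p(1-\dot w/\gamma_2)$. By \eqref{eq:two}, $p_1\ge3p/8$. Hence
\[
pZ+\frac{p_1}Z-p-p_1\ge-\frac{\Lambda^2(r-1)^2}{(\sqrt p+\sqrt{p_1})^2}\ge-0.385\,\frac{\Lambda^2(r-1)^2}p.
\]
Moreover $p-\Lambda\ge-\Lambda^2/(4p)$, and the hypothesis gives $\beta\ge0.64\Lambda^2$. The bracket in \eqref{eq:V} is thus at least $0.005\Lambda^2(r-1)^2/p$. So $r=1$ almost surely, that is, $K_1=0$.
\end{proof}

\subsection{Strong coupling}

Here we compare $p(t)$ with $p(t+\pi)$, its value half a critical period later. Two elementary facts are needed.
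\begin{lemma}\label{lem:elem}
\textnormal{(a)} Let $\psi(p)=(p-1)^3/p$. For all $p,p'>0$, $\psi(p)+\psi(p')\le\frac98(p+p'-2)^2$.

\textnormal{(b)} Let $\Phi(t)=\frac94\cos^2(\pi\sqrt t/2)/(1-t)^2$. For all $t\ge0$, $t\Phi(t)\le1.67$ and $(1+t)^2\Phi(t)\le5.55+t$.
\end{lemma}
\begin{proof}
(a) Write $p+p'=2x^2$ with $x>0$. Since $2pp'+2x^2/(pp')\ge4x$,
\[
\psi(p)+\psi(p')\le4x^4-6x^2-4x+6=(x-1)^2\big(4(x+1)^2+2\big).
\]
For $x\ge1$ this is at most $\frac92(x^2-1)^2$, as claimed. For $x<1$, since $\psi$ is increasing, the sum is at most $\psi(p)+\psi(2-p)\le0$.

(b) For $t\ge9$, bound the cosine by $1$. For $t<9$, use the product formula for the cosine, $\log(1-x)\le-x-x^2/2$ and $t^2\ge4t-4$:
\[
\Phi(t)=\frac94\prod_{i\ge1}\Big(1-\frac t{(2i+1)^2}\Big)^2\le\frac94e^{-(\pi^2/4-2)t-(\pi^4/96-1)t^2}\le2.387e^{-0.526t}.
\]
The first bound follows from $2.387/(0.526e)<1.67$. For the second, the logarithm of $2.387e^{-0.526t}(1+t)^2/(5.55+t)$ is concave. At $t=2$ it is below $-0.006$ and its derivative lies in $(0,0.01)$. At $t=2.1$ its derivative is negative. It is therefore negative everywhere.
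\end{proof}

\begin{lemma}\label{lem:strong}
If $\alpha\le\sigma$ and $\sqrt{ab}\ge\frac54\gamma_2$, then $K_1=0$.
\end{lemma}
\begin{proof}
Suppose that $K_1>0$. Let $\theta=a/\sigma$ and $\xi=\sigma/\sqrt{ab}$, so that $\theta\delta\le1$ and $\xi\le0.8\sigma/\gamma_2\le1.6$. Define
\[
M=\delta\sigma^2\langle\dot f^2\rangle,\quad m=M/K_1,\quad\kappa=\theta K_2/K_1,\quad\tilde\kappa=\theta\tilde K/K_1,\quad\rho=\ddot f+f.
\]
By \eqref{eq:two}, $\av{(p-1)f}=\langle f^2-\dot f^2\rangle$ and $-\av{\dot pf}=\sigma\langle\dot f^2\rangle$. Also $S(\omega)=\sigma|h(j\omega)|^2$. Lemma \ref{lem:id} becomes
\begin{align}
K_0/\theta+\theta\xi^2\tilde K&=M,\label{eq:s1}\\
K_1/\theta+\theta\xi^2K_3&=\delta\sigma\langle\dot fw\rangle,\label{eq:s2}\\
V/\theta+\theta\xi^2I&=\delta\sigma^2\av{f^2}=M+\xi^2K_1.\label{eq:s3}
\end{align}
We have $p-1=\rho+\sigma\dot f$ and $\dot p+\sigma f=\dot\rho+\sigma\rho$, and on each right-hand side the two terms are orthogonal. With \eqref{eq:s1} and \eqref{eq:s3}, this gives
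\begin{equation}\label{eq:rho}
\delta V=M+\delta\av{\rho^2},\qquad \delta\av{\dot\rho^2+\sigma^2\rho^2}=\delta K_0-M+\xi^2K_1\le\xi^2(1-\tilde\kappa)K_1.
\end{equation}

\noindent\textbf{Lower bounds on $m$.} By \eqref{eq:two}, $K_2-\tilde K=\av{\dot w\dot p^2/p}/(2a)\le K_1/(4\theta\xi)$. Together with \eqref{eq:easy}, \eqref{eq:s1} and $K_0K_2\ge K_1^2$, we get
\begin{equation}\label{eq:low1}
\tilde\kappa\ge\max\Big\{\frac\kappa2,\ \kappa-\frac1{4\xi}\Big\},\qquad m\ge\frac1\kappa+\xi^2\tilde\kappa\ge\frac74\xi.
\end{equation}
Since $V/\theta\ge\delta V\ge M$, identity \eqref{eq:s3} gives $\theta I\le K_1$. The square of the right-hand side of \eqref{eq:s2} is then at most $\delta MI\le MK_1/\theta^2$. With $K_1K_3\ge K_2^2$, we get
\begin{equation}\label{eq:low2}
m\ge(1+\xi^2\kappa^2)^2.
\end{equation}

\noindent\textbf{An upper bound on $m$.} By \eqref{eq:low1} and $\xi\le7/4$, we have $V\ge M\ge\xi^2K_1\ge\theta\xi^2I$. Also $1-\theta\delta\ge\max\{0,\delta-\theta\}$. Hence $\delta V+\delta\xi^2I\le V/\theta+\theta\xi^2I$. With \eqref{eq:s3} and \eqref{eq:rho}, this reads
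\begin{equation}\label{eq:dI}
\delta I\le K_1-\delta\av{\rho^2}/\xi^2.
\end{equation}
Let $\Sigma_f$ be the spectral measure of $f$ and write $t=\omega^2$. Averaging Lemma \ref{lem:elem}(a) with $p'=p(\cdot+\pi)$ gives
\[
V-I\le\frac9{16}\av{(p+p'-2)^2}=\int\Phi(t)\big[(1+t)^2+(\sigma^2-4)t\big](1-t)^2d\Sigma_f.
\]
Take any $\lambda\ge\lambda_0:=1.67-2.5/\sigma^2$. Since $\lambda_0\ge1$ and $\xi^{-2}\ge0.39$, Lemma \ref{lem:elem}(b) gives
\[
\Phi(t)\big[(1+t)^2+(\sigma^2-4)t\big]\le1+\xi^{-2}+\lambda(\sigma^2+t).
\]
Thus $V-I\le(1+\xi^{-2})\av{\rho^2}+\lambda\av{\dot\rho^2+\sigma^2\rho^2}$. Multiplying by $\delta$ and using \eqref{eq:rho} and \eqref{eq:dI}, we obtain
\begin{equation}\label{eq:up}
m\le1+\lambda\xi^2(1-\tilde\kappa).
\end{equation}

\noindent\textbf{The case $\xi^2\le1/2$.} Take $\lambda=1.67$ and use $\tilde\kappa\ge\kappa/2$. From \eqref{eq:low2} and \eqref{eq:up} we get $2\kappa^2\le1.67(1-\kappa/2)$, so $\kappa<0.73$. From \eqref{eq:low1} and \eqref{eq:up} we then get $1/\kappa-1\le\frac12(1.67-1.335\kappa)$, that is, $1/\kappa+0.6675\kappa\le1.835$. But the left-hand side exceeds $1.85$ on $(0,0.73]$.\\

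\noindent\textbf{The case $0.7\le\xi\le1.6$.} Use $\tilde\kappa\ge\kappa-1/(4\xi)$ in \eqref{eq:low1} and \eqref{eq:up}, and minimize over $\kappa$. This gives
\begin{equation}\label{eq:last}
1+\lambda\xi^2\ge\Gamma(\lambda)\,\xi,\qquad\Gamma(\lambda):=2\sqrt{1+\lambda}-(1+\lambda)/4.
\end{equation}
We have $\sigma^{-2}=\chi(1-\chi)$ with $\chi=\gamma_2/\sigma\in[1/2,0.8/\xi]$. This justifies the following choices of $\lambda\ge\lambda_0$:
\[
\begin{array}{c|cccc}
\xi\in&[0.7,0.85]&[0.85,1]&[1,1.3]&[1.3,1.6]\\\hline
\sigma^{-2}\ge&0&0.055&0.16&0.236\\
\lambda=&1.67&1.54&1.27&1.08\\
\Gamma(\lambda)>&2.6&2.55&2.44&2.36
\end{array}
\]
In each column, \eqref{eq:last} fails at both ends of the interval. By convexity in $\xi$, it fails on the whole interval. Both cases are thus impossible.
\end{proof}

Putting the two regimes together gives the exact result for this model:
\begin{theorem}\label{th:gene}
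For a two-stage cascade satisfying Assumption \ref{hyp}, every $k\in(0,\bar k_\infty]$ solves Problem \ref{prob}. For the system \eqref{eq:gene}, this is the range $0<k\le\gamma_1\gamma_2(\gamma_1+\gamma_2)/k_2$.
\end{theorem}
\begin{proof}
Local stability is Proposition \ref{prop:cascade}. The hypothesis means that $\alpha\le\sigma$, so Lemmas \ref{lem:weak} and \ref{lem:strong} give $K_1=0$ for every solution. Lemma \ref{lem:reduce} concludes.
\end{proof}

\section{Discussion}\label{sec:disc}

Tuning the gain on the standard integral loop does not guarantee stability of the antithetic loop, as Example \ref{ex:counter} shows. The rule $gk\tau\le\pi/2$ does guarantee it, globally, for every stable positive linear system. It requires only the DC-gain and the mean delay, both of which can be read from one step response, and no rule based on these two numbers alone can do better.

For a given system the rule can be conservative. We have closed the gap between local and global stability only for concentrated impulse responses and for two-stage cascades, and the constant $\varepsilon$ of Theorem \ref{th:conc} is not explicit. For cascades of $3$ to $22$ identical stages, Theorem \ref{th:main} and \eqref{eq:erlang} cover more than $58\%$ of the interval $(0,\bar k_\infty]$. In view of Proposition \ref{prop:cascade}, we conjecture that global stability holds on the whole interval for every cascade. Whether every gain below $k^\star$ is globally stabilizing for a general positive system is also left open.

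\end{document}
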